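# Minimax Wide-Sense Identification of Smooth Functions of Rough Functionals and Their Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate at a point a function $\theta=H(a,\nabla a)$ of a vector $a$ of functionals of a density with $m$ inputs. The function $H$ is smooth with a nonvanishing derivative in $\nabla a$, the Hölder indices $s>1$ of $a$ and $\gamma\ge s-1$ of $\theta$ are known, and the strong mixing coefficients decay faster than any power. We construct semirecursive estimators with root-mean-square error at most $n^{-\min(\rho_1,\rho_2)+o(1)}$, where $1/\rho_1=2+\frac{m+2}{\gamma}$ and $1/\rho_2=1+\frac m{2\gamma}+\frac{m+4}{4(s-1)}$. Over sufficiently rich classes, this exponent is minimax for every such $H$ when $\rho_1\le\rho_2$. When $\rho_2<\rho_1$, it is minimax if and only if $H$ is nonlinear along some noncharacteristic rank-one direction tangent to a level surface. This condition is generic for two or more functionals. The lower bound uses convex integration with random phases, and the converse uses compensated compactness.

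## 1. INTRODUCTION

Consider a strictly stationary sequence $Z_i=(X_i,Y_i)\in\mathbb R^m\times\mathbb R$, $i\ge1$, with marginal density $f(x,y)$. Fix a nonnegative sequence $\bar\alpha(k)$ that decays faster than every power of $k$.

**Definition 1.** The sequence $(Z_i)$ is *rapidly mixing* if
$$|\mathbf P(AB)-\mathbf P(A)\mathbf P(B)|\le\bar\alpha(k)\tag{1}$$
for all $\ell,k\ge1$, $A\in\sigma(Z_i,\ i\le\ell)$, and $B\in\sigma(Z_i,\ i\ge\ell+k)$.

Kitaeva and Koshkin [1] treat wide-sense identification of a stochastic system as estimation of
$$\theta(x)=H(Ja(x)),\qquad Ja=(a,\nabla a),\qquad a(x)=\int g(y)f(x,y)\,dy,\tag{2}$$
where $g=(g_1,\dots,g_q)$ and $H$ are known. For example, if $g=(y,y^2,1)$, then the regression $\Psi$ and the conditional standard deviation $\Phi$ are functions of $a$. Thus (2) includes the response functions $\partial\Psi/\partial x_j$ and the mean-square response
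$$|\nabla\Psi(x)|^2+|\nabla\Phi(x)|^2.\tag{3}$$

In [1], recursive kernel estimators of $a$ and $\nabla a$ are substituted into $H$. With $s$ derivatives of $a$ and a kernel of order $s-1$, the resulting bound on the root-mean-square error has order $n^{-(s-1)/(2s+m)}$. This rate is set by the auxiliary functionals. The characteristic $\theta$ itself may be much smoother than they are, and may even be constant. We ask how much of its smoothness $\gamma$ can be used.

For particular targets without derivatives, the question has been studied closely. Variance functions are treated in [2, 3] and treatment effects in [4]; recent work covers rough designs [5, 6] and global losses [7]. There, smoothness of the target constrains the values of the nuisance functions point by point. Integral functionals involving derivatives were studied in [8], where no such constraint is present. In (2), smoothness of $\theta$ is a nonlinear partial differential equation for $a$. The attainable accuracy therefore depends on how many rough solutions this equation has.

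In the present paper we show that the answer is governed by the exponents
$$\frac1{\rho_1}=2+\frac{m+2}{\gamma},\qquad \frac1{\rho_2}=1+\frac m{2\gamma}+\frac{m+4}{4(s-1)}.\tag{4}$$
The first is what substitution would give if $\nabla a$ were as smooth as $\theta$. Under the assumptions of Section 2, the exponent $\min(\rho_1,\rho_2)$ is attainable for every $H$, and it exceeds $(s-1)/(2s+m)$ whenever $\gamma>s-1$. For sufficiently rich classes we determine exactly the functions $H$ for which it is minimax (Section 3). Curvature of the level surfaces of $H$ is not enough: only certain rank-one directions matter. For the remaining $H$ we prove a polynomial improvement, but we find the exact exponent only in an example.

Several ideas are borrowed. Truncated multilinear expansions of functionals go back to [9, 10], and localized mixtures of alternatives appear in [3, 4]. We add oscillations in steps as Nash did [11], and remove their errors by an iteration of the kind used by Källén [12]. The converse is a quantitative form of Tartar's compensated compactness argument [13], combined with Bony's linearization [14].

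## 2. ESTIMATORS OF PRODUCTS OF FUNCTIONALS AND THEIR DERIVATIVES

We estimate $\theta(0)$. Let $\mathcal K\subset\mathbb R^q\times\mathbb R^{q\times m}$ be a nonempty compact set equal to the closure of its interior. **Throughout, $H(a,P)$ is infinitely differentiable near $\mathcal K$, the matrix $H_P=\partial H/\partial P$ is nonzero at every point of $\mathcal K$, $s>1$, and $\gamma\ge s-1$.** We extend $H$ to a smooth compactly supported function. By $C^s$ we mean the Hölder space whose derivatives of order $\lceil s\rceil-1$ have Hölder exponent $s-\lceil s\rceil+1$.

**Definition 2.** Let $L\ge1$ and $U=[-1/L,1/L]^m$. A sequence $(Z_i)$ *belongs to the class* $\mathcal F(s,\gamma,L)$ if

(1) it is rapidly mixing;

(2) $\int|g(y)|^2f(x,y)\,dy\le L$ for $x\in U$;

(3) $\|a\|_{C^s(U)}\le L$ and $Ja(U)\subset\mathcal K$;

(4) $\|\theta\|_{C^\gamma(U)}\le L$.

**Definition 3.** The function $H$ is *genuinely nonlinear* if at some point of $\mathcal K$ there are $\xi\in\mathbb R^m$ and $v\in\mathbb R^q$ such that
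$$H_P\xi\ne0,\qquad v^{T}H_P\xi=0,\qquad H_{PP}[v\otimes\xi,v\otimes\xi]\ne0.\tag{5}$$
Otherwise $H$ is *exceptional*.

For $q\ge2$, genuine nonlinearity is an open and dense property in the $C^2$ topology. Indeed, the first two relations can be satisfied with $v\ne0$ at any point $(a^0,P^0)$, and adding a small multiple of $(v^T(P-P^0)\xi)^2$ to $H$ gives the third. For $q=1$, every $H$ is exceptional.

In Lemmas 1–3 the observations are independent. Constants $C,c>0$ may change from line to line and are uniform over the class. Let $\varepsilon$ be a negative power of $n$, and put
$$\sigma=s-1,\quad\beta=\min(\sigma,1),\quad h=\varepsilon^{1/\gamma},\quad w=\varepsilon^{1/(2\sigma)},\quad V=\frac1{n^2h^mw^{m+4}}.$$
In these lemmas we assume that
$$\gamma\ge2\sigma,\qquad nh^{m+2}\varepsilon^2\ge1,\qquad V\le1.\tag{6}$$

Take a smooth function $0\le\kappa\le1$ supported inside $U$ and equal to 1 on $U/2$. When constructing estimators, we replace $a$ by $\kappa a$, regarded as a function on the torus $[-\pi,\pi]^m$. We write $B=Ja$ and $\theta=H(B)$. This does not change $\theta$ on $U/2$.

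Fix a smooth $\zeta\colon\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. With $D=-i\nabla$ and $w_j=2^{-j}h$, define the Fourier multipliers
$$\Delta_0=\zeta(h|D|),\qquad\Delta_j=\zeta(w_j|D|)-\zeta(w_{j-1}|D|),\quad j\ge1.$$
Let $K$ be the periodic kernel of $\Delta_0$. Put $\delta_0=1$ and $\delta_j=w_j^\sigma$ for $j\ge1$. On $\mathbb R^m$ these operators have rapidly decreasing kernels whose moments of positive order vanish; for $j\ge1$ the integral vanishes too. Hence
$$\begin{gathered}\|\Delta_jB\|_\infty\le C\delta_j,\qquad\|\Delta_ja\|_\infty\le Cw_j^s\ \ (j\ge1),\qquad\Big|\int K\theta-\theta(0)\Big|\le Ch^\gamma,\\ \int|x|^t|K|\le C_th^t\ \ (t\ge0),\qquad\|K\|_2^2\le Ch^{-m}.\end{gathered}\tag{7}$$
The last two bounds also hold for $h\nabla K$.

Choose an integer $d\ge2$ with $(d+1)\beta\ge\gamma$, and split the sample into $d+1$ equal parts, numbered $0,\dots,d$. Let $\hat a^{(l)}$ be the average over part $l$ of the point masses at $X_i$ with weights $\kappa(X_i)g(Y_i)$. Let $\hat B^{(l)}=J\hat a^{(l)}$ in the sense of distributions. For any trigonometric polynomial $F$,
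$$\mathbf E\int F\hat a^{(l)}=\int Fa,\qquad\mathbf E\Big|\int F(\hat a^{(l)}-a)\Big|^2\le\frac Cn\|F\|_2^2.\tag{8}$$

Our estimators depend only on Fourier coefficients of the $\hat a^{(l)}$. Within each part these obey the recursion
$$\hat a_k(\xi)=\hat a_{k-1}(\xi)+k^{-1}\big[\kappa(X_k)g(Y_k)e^{-i\xi\cdot X_k}-\hat a_{k-1}(\xi)\big].$$
In this sense the estimators are semirecursive. Unlike those of [1], they are tuned to the sample size, and the number of stored averages grows as a power of $n$. Final estimates are always clipped to $[\min_{\mathcal K}H,\max_{\mathcal K}H]$.

Let the preliminary estimator $\hat J$ be a point of $\mathcal K$ nearest to $\Delta_0\hat B^{(0)}(0)$. By (7) and (8),
$$|\hat J-B(0)|\le Ch^\beta+\varpi,\qquad\varpi\ge0,\qquad\mathbf E\varpi^2\le C/(nh^{m+2}).\tag{9}$$
Let $\Pi$ be the Taylor polynomial of $H$ of degree $d$ at $\hat J$. Substitute $B=\sum_j\Delta_jB$ in its monomials of degree $r\ge2$. Then $\int K\Pi(B)$ is an affine function of $\int KB$ plus a linear combination of *terms*
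$$I=\int K\prod_{l=1}^r\Delta_{j_l}B_{i_l},\qquad j_1\ge\dots\ge j_r,\quad 2\le r\le d.\tag{10}$$
All coefficients are bounded and depend only on $\hat J$. Comparing spectra shows that $I=0$ unless $j_1\le j_2+C$, and we consider only such terms.

A term is *retained* if $\prod_l\delta_{j_l}\ge\varepsilon$, which implies $w_{j_2}\ge w$. It is *quadratic* if exactly two of its levels $j_l$ are nonzero. We estimate $\int KB$ by $\int K\hat B^{(1)}$, with variance $O(1/(nh^{m+2}))$. We define $\hat I$ by using $\hat B^{(l)}$ in the $l$th factor of (10).

**Lemma 1** (approximation error). *We have $\mathbf E|\theta(0)-\int K\Pi(B)|^2\le C\varepsilon^2$. There are $O(\log^dn)$ retained terms, and the sum of $|I|$ over the other terms is $O(\varepsilon\log^dn)$.*

**Lemma 2** (variance of a retained term). *For a retained term that is not quadratic,*
$$\mathbf E(\hat I-I)^2\le C\Big[\frac1{nh^{m+2}}+\varepsilon V^{1/2}\Big(\frac wh\Big)^{m/2}+Vh\Big].\tag{11}$$
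*For a retained quadratic term, the same bound holds with $CV(w/w_{j_2})^{m+4}$ added.*

Thus only the finest quadratic terms have a variance bound as large as $V$. For exceptional $H$, their sum can be estimated better. Note from (4) that $\rho_2\le\rho_1$ implies $\gamma>2\sigma$.

**Lemma 3** (compensation in the quadratic terms). *Let $H$ be exceptional and $\rho_2<\rho_1$. Put $\varepsilon=n^{-\rho_2(1+\eta)}$ and $\varkappa=n^{-2\eta}$, so that $V=\varepsilon^2/\varkappa$. If $\eta>0$ is small enough, then (6) holds, and the total contribution to $\int K\Pi(B)$ of the quadratic terms with $w\le w_{j_2}\le w/\varkappa$ has an estimator with mean-square error $O(\varepsilon^2\log^2n)$ outside an event of probability $O(\varepsilon^2)$.*

**Lemma 4** (passage to dependent observations). *Let $0<\eta<1$. Apply any of the estimators of this paper to every $\lceil n^\eta\rceil$th observation of a sequence in $\mathcal F(s,\gamma,L)$, after suitable rounding. Then the mean-square bound for an independent sample of size $\lfloor n/\lceil n^\eta\rceil\rfloor$ remains valid, up to a constant factor and an added $O(1/n)$.*

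All lemmas are proved in the Appendix.

## 3. MINIMAX MEAN-SQUARE ERROR

Denote
$$R_n=\inf_{\hat\theta}\ \sup_{\mathcal F(s,\gamma,L)}\big(\mathbf E|\hat\theta-\theta(0)|^2\big)^{1/2},$$
where the infimum is over all measurable functions of $Z_1,\dots,Z_n$. The upper bounds below are attained by the semirecursive estimators of Section 2.

**Theorem 1** (accuracy attainable for every $H$). *We have $R_n\le n^{-\min(\rho_1,\rho_2)+o(1)}$.*

Indeed, if $\gamma<2\sigma$, we lower $s$ to $1+\gamma/2$ and enlarge $L$; the minimum equals $\rho_1$ both before and after this change. For $\varepsilon=n^{-\min(\rho_1,\rho_2)}$, conditions (6) hold and $V\le\varepsilon^2$. Estimate the affine part and the retained terms, and omit the rest. Lemmas 1 and 2 give the error $O(\varepsilon\log^dn)$ for independent observations. Lemma 4 with arbitrarily small $\eta$ completes the proof.

Lower bounds require the class to be rich enough. We use the following condition:

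(A) The functions $g_1,\dots,g_q$ are linearly independent modulo null sets. For every interior point $(a^0,P^0)$ of $\mathcal K$, there is a function $f^0(y)>0$ with $\int(1+|g|^2)f^0<\infty$ and $\int gf^0=a^0$.

Given an interior point $J^0=(a^0,P^0)$, write $\bar a(x)=a^0+P^0x$ and $\theta_u=H(J(\bar a+u))$.

**Lemma 5** (indistinguishable perturbations). *Assume (A), and let $L$ be large enough. Let $u$ be a random smooth function supported in $[-2h,2h]^m$, with $|u|\le\delta$ and $h,\delta\to0$. Suppose that almost surely $\bar a+u$ satisfies conditions (3) and (4) of Definition 2 and $|\theta_u(0)-\theta_0(0)|\ge\varepsilon$. Then $R_n\ge c\varepsilon$ in each of the following cases:*

(1) *$u$ is nonrandom and $n\delta^2h^m=O(1)$;*

(2) *$\mathbf Eu(x)=0$ for all $x$; there are $w\le h$ and independent variables $t_j$, $j\in\mathbb Z^m$, such that $u(x)$ depends only on the $t_j$ with $|x/w-j|_\infty<1$; and $n^2\delta^4h^mw^m=O(1)$.*

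The main difficulty is to find a perturbation as in case (2) for which $\theta_u$ is smooth in every realization. Let $H$ be genuinely nonlinear. By continuity, (5) holds at an interior point $J^0$. After replacing $H$ by $-H$ if necessary, we can choose smooth vector functions $v(J)$ and $e(J)$ on a closed ball about $J^0$ such that
$$v^TH_P\xi=0,\qquad e^TH_P\xi=1,\qquad H_{PP}[v\otimes\xi,v\otimes\xi]=4.\tag{12}$$

Fix $\eta>0$ and an integer $N\ge1$. Let $w\to0$, $\lambda=w^{-\eta}$, $0<\tau\le1/\lambda$, and $\omega\ge\lambda/w$. A function of $(x,t)$ that is $2\pi$-periodic in $t$ is said to be $\mathcal O(r)$ if each of its derivatives $\partial_x^\mu\partial_t^k$ is bounded by $C_{\mu,k}\,r\,\omega^{|\mu|}$. Angle brackets denote the mean in $t$.

**Lemma 6** (addition of one wave). *Assume that*

(1) *$0\le\chi\le1$ is smooth, and $|\partial^\mu\chi|\le C_\mu w^{-|\mu|}(1+|\log\chi|)^{2|\mu|}\chi$ on $\{\chi>0\}$;*

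(2) *on $\{\chi>0\}$, the function $Ja$ is $\mathcal O(1)$ and takes values in the above ball.*

*Then there is $\Gamma(x,t)=\mathcal O(\tau)$ with $\langle\Gamma\rangle=0$, vanishing where $\chi\le w^N$, such that $\Gamma(x,\cdot)$ depends only on the germs of $a$ and $\chi$ at $x$. For every $t_0$, the function $u(x)=(\lambda\omega)^{-1}\Gamma(x,\lambda\omega\,\xi\cdot x+t_0)$ satisfies*
$$\big|\partial^\mu\{H(J(a+u))-H(Ja)-\tau^2\chi^2\}\big|\le C_\mu w^N(\lambda\omega)^{|\mu|}\quad\text{for all }\mu.\tag{13}$$

If the phase $t_0$ is uniform, this wave has mean zero, although it raises $H(Ja)$ by essentially the same amount for every phase. This leads to the main lower bound.

**Theorem 2** (lower bounds). *Assume (A), and let $L$ be large enough. Then $R_n\ge cn^{-\rho_1}$. If $H$ is genuinely nonlinear, then also $R_n\ge n^{-\rho_2-o(1)}$.*

**Theorem 3** (improvement for exceptional $H$). *If $H$ is exceptional and $\rho_2<\rho_1$, then $R_n=O(n^{-\rho_2-c})$ for some $c>0$.*

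To obtain Theorem 3, take $\varepsilon$ as in Lemma 3 and use that lemma for the terms it covers. The quantities $h$ and $w/h$ are negative powers of $n$, with exponents bounded away from zero as $\eta\to0$. Hence, for small $\eta$, Lemma 2 bounds the variance of every other retained term by $C\varepsilon^2$. Now apply Lemma 1, and then Lemma 4 with a sufficiently small thinning exponent.

Theorems 1–3 together give the main result.

**Corollary** (criterion for the minimax exponent). *Assume (A), and let $L$ be large enough.*

(1) *If $\rho_1\le\rho_2$, then $R_n=n^{-\rho_1+o(1)}$.*

(2) *If $\rho_2<\rho_1$, that is, if $s-1<\dfrac{(m+4)\gamma}{4\gamma+2m+8}$, then $R_n=n^{-\rho_2+o(1)}$ if and only if $H$ is genuinely nonlinear.*

An exceptional function need not have the exponent $\rho_1$. For $m\ge2$, put $[F,G]=\partial_1F\,\partial_2G-\partial_2F\,\partial_1G$ and
$$\frac1{\rho_3}=1+\frac{m+2}{2\gamma}+\frac{(m+2)(\gamma+1)}{2\gamma(2s-1)}.$$
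We have $\rho_3>\rho_2$ when $\gamma>2\sigma$.

**Theorem 4** (Jacobians of order two). *Let $m\ge2$, and let $H$ be a linear combination, with constant coefficients, of entries and $2\times2$ minors of $P$. Then $R_n\le n^{-\min(\rho_1,\rho_3)+o(1)}$. If $\theta=\partial_1a_1+\partial_2a_2+[a_3,a_4]$, condition (A) holds, and $L$ is large enough, then $R_n=n^{-\min(\rho_1,\rho_3)+o(1)}$.*

Theorems 2 and 4 are proved in the Appendix.

## 4. IDENTIFICATION OF THE SENSITIVITY OF A NONLINEAR AUTOREGRESSION

Consider the model
$$Y_t=\Psi(X_t)+\Phi(X_t)\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-m}),\tag{14}$$
where the $\epsilon_t$ are i.i.d. innovations with mean zero and unit variance. Suppose that the process is stationary and geometrically strongly mixing; sufficient conditions are given in [15]. Neighboring vectors $Z_t$ share coordinates and so have no joint density. Our results do not require one.

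The response of the output to a small change of the input $x$ is $\nabla\Psi(x)+\epsilon_t\nabla\Phi(x)$, and its mean square is (3). Take $g=(y,y^2,1)$. Then
$$(\Psi,\Phi)=G(a)=\Big(a_1/a_3,\ \sqrt{a_2/a_3-(a_1/a_3)^2}\Big),$$
and (3) corresponds to $H(a,P)=|G'(a)P|^2$. Let $a_3>0$, $a_2a_3>a_1^2$, and $H>0$ on $\mathcal K$. Condition (A) holds with $f^0$ a multiple of a normal density.

The matrix $G'$ has rank two, and $H_P=2G'^TG'P\neq0$. Choose $\xi$ with $G'P\xi\ne0$, and then $v$ such that $G'v$ is nonzero and orthogonal to $G'P\xi$. These vectors satisfy (5). Thus the mean-square response is genuinely nonlinear for every $m$.

Its first summand behaves differently. For $|\nabla\Psi|^2$ we have $H=|\ell(a)^TP|^2$, where $\ell$ is the gradient of $a_1/a_3$; again let $H>0$ on $\mathcal K$. The first two relations in (5) force $\ell^Tv=0$, so the third fails. This function is exceptional, although its level surfaces in $P$ are curved for $m\ge2$.

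For example, if $m=2$, $s=3$, and $\gamma=8$, the substitution bound is $n^{-1/4}$, whereas Theorem 1 gives $n^{-2/5+o(1)}$. If $m=4$, $s=2$, and $\gamma=8$, the minimax exponent for (3) is $4/13$, whereas $|\nabla\Psi|^2$ with the same smoothness is estimated polynomially faster.

The upper bounds apply to every process (14) satisfying Definition 2. The lower bounds concern the whole class $\mathcal F(s,\gamma,L)$, and we do not claim them for the submodel (14).

## APPENDIX

**Proof of Lemma 1.** By Taylor's formula, (7), (9), and the boundedness of $\hat J$,
$$\Big|\int K\{H(B)-\Pi(B)\}\Big|\le C\big(h^{\beta(d+1)}+|\hat J-B(0)|^{d+1}\big)\le C(\varepsilon+\varpi).$$
With (6) and (7), this gives the first assertion. Since $\delta_j\le2^{-j\sigma}$, the terms with $j_1>C\log n$ are not retained and contribute $O(\varepsilon)$ in total. There are $O(\log^dn)$ other terms, and each of them that is not retained is $O(\varepsilon)$. △

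**Proof of Lemma 2.** By (8),
$$\mathbf E|\Delta_j\hat B^{(l)}(x)|^2\le C\nu_j,\qquad \nu_j=\delta_j^2+(nw_j^{m+2})^{-1}.$$
Write
$$\hat I-I=\sum_{l=1}^r\int F_l\,\Delta_{j_l}(\hat B^{(l)}_{i_l}-B_{i_l}),\qquad F_l=K\prod_{k<l}\Delta_{j_k}B_{i_k}\prod_{k>l}\Delta_{j_k}\hat B^{(k)}_{i_k}.\tag{15}$$
The function $F_l$ is independent of part $l$ of the sample. Move $\Delta_{j_l}$ and the derivative, if there is one, onto $F_l$ and apply (8). The $l$th summand then has second moment at most $C(nw_{j_l}^2)^{-1}\mathbf E\|F_l\|_2^2$. Put $j=j_2$. Since $\delta_{j_k}\le\delta_{j_{k+1}}$ and $w_{j_1}\ge cw_j$, we obtain
$$\mathbf E(\hat I-I)^2\le\frac C{nh^mw_j^2}\prod_{l=2}^r\nu_{j_l}.\tag{16}$$

Suppose first that $\delta_j^2\ge(nw_j^{m+2})^{-1}$, as is the case for $j=0$. Then $\nu_j\le2\delta_j^2$ and $\nu_{j_l}\le2$ for $l\ge3$. Also $\delta_j^2/w_j^2\le h^{-2}+\varepsilon w^{-2}$, because $w\le w_j\le h$. Thus (11) follows from the identity
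$$\varepsilon/(nh^mw^2)=\varepsilon V^{1/2}(w/h)^{m/2}.\tag{17}$$

In the opposite case $j\ge1$, and (16) is at most $CV(w/w_j)^{m+4}\prod'\nu_{j_l}$, where $\prod'$ runs over $l\ge3$ with $j_l\ge1$. For a quadratic term this product is empty. Otherwise, retention gives $(w/w_j)^2\le\prod'w_{j_l}$. For $w\le w_i\le h$ we have
$$w_i^{m/2+2}\nu_i\le h+(nw^{m/2})^{-1}=h+V^{1/2}h^{m/2}w^2\le2h.$$
Hence the bound is $O(Vh)$. △

**Proof of Lemma 3.** Here the exponents $c$ and $C$ are independent of small $\eta$. The quantities $h$, $w/h$, and $(nh^{m+2}\varepsilon^2)^{-1}$ are at most $n^{-c}$, and (6) holds. By (9) and Chebyshev's inequality, after decreasing $c$ we have $|\hat J-B(0)|\le n^{-c}$ outside an event of probability $O(\varepsilon^2)$. We condition on such a value of $\hat J$. Call a quantity *negligible* if it is $O(\varepsilon n^{-c}\varkappa^{-C})$; for small $\eta$ it is then $O(\varepsilon)$.

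The contribution to be estimated is half the sum of $O(\log n)$ integrals
$$T=\int K\,\Pi''(\Delta_0B)[\Delta_jB,\Delta_{j'}B],$$
with $j,j'\ge1$, $|j-j'|\le C$, and $cw\le w_j\le Cw/\varkappa$. Put $u=\Delta_ja$ and $u'=\Delta_{j'}a$. Define a vector and a symmetric matrix by
$$b(\xi)=H_P(\hat J)\xi,\qquad v^TQ(\xi)v'=H_{PP}(\hat J)[v\otimes\xi,v'\otimes\xi].$$
We have $|\Pi''(\Delta_0B(x))-H''(\hat J)|\le C(n^{-c}+|x|^\beta)$. Products containing an undifferentiated $u$ or $u'$ gain a factor $w_j$. In an integration by parts, the summand containing $\nabla K$ gains a factor $w_j/h$. Therefore, up to a negligible quantity,
$$T=\int K\,u^TQ(D)u'.\tag{18}$$

Next we show that $u$ and $u'$ nearly solve the linearized equation. Let $x\in U/4$, and let $B_x$ be the Taylor polynomial of $B$ at $x$, so that $|B(y)-B_x(y)|\le C|y-x|^\sigma$. Then, for $y\in\mathbb R^m$,
$$\theta(y)=H(B_x(y))+H'(B(x))\{B(y)-B_x(y)\}+O(|y-x|^{\sigma+\beta}).$$
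Apply $\Delta_j$ at the point $x$. It annihilates polynomials. The functions $\theta$ and $H\circ B_x$ are bounded, and are uniformly of class $C^\gamma$ near $x$, where $\gamma\ge\sigma+\beta$. Hence $|H'(B(x))\Delta_jB(x)|\le Cw_j^{\sigma+\beta}$. By (7), this implies
$$|b(D)^Tu(x)|\le Cw_j^\sigma(n^{-c}+|x|^\beta).\tag{19}$$
Outside $U/4$, inequality (19) follows directly from (7). It holds for $u'$ as well.

Since $H$ is exceptional and $\hat J\in\mathcal K$, the form $Q(\xi)$ vanishes on $b(\xi)^\perp$ whenever $b(\xi)\ne0$. With $z(\xi)=\zeta(|b(\xi)|/(\varkappa|\xi|))$, this gives
$$Q=zQ+b\,e^T+e\,b^T,\qquad e=(1-z)\Big(\frac{Qb}{|b|^2}-\frac{(b^TQb)\,b}{2|b|^4}\Big).$$
The symbols $zQ$ and $e$ are homogeneous of degrees $k=2$ and $k=1$, respectively. Their derivatives of order at most $m+2$ are $O(\varkappa^{-C})$ on the unit sphere. On functions with spectrum in $|\xi|\asymp1/w_j$, they therefore act by convolution with kernels bounded by
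$$C\varkappa^{-C}w_j^{-m-k}(1+|x|/w_j)^{-m-2}.$$
By (19) for $u'$, the contribution of $e\,b^T$ to (18) is negligible. In the contribution of $b\,e^T$, integrate by parts to move $b(D)$ onto $Ku$. Since $|e(D)^Tu'|\le C\varkappa^{-C}w_j^\sigma$, the result is negligible by (19) and (7).

We may thus estimate $T$ by
$$\hat T=\int K\,(\Delta_j\hat a^{(1)})^T(zQ)(D)\Delta_{j'}\hat a^{(2)},$$
which has negligible bias. Since $|H_P|$ is bounded away from zero on $\mathcal K$, the frequencies in the last factor lie in a slab of width $C\varkappa/w_j$. Their number is $O(\varkappa w_j^{-m})$. By (8) and Parseval's identity, this factor has pointwise second moment at most $C\varkappa^{-C}w_j^{2\sigma-2}+C\varkappa/(nw_j^{m+4})$. Decomposing as in (15), we find
$$\operatorname{Var}\hat T\le C\varkappa^{-C}\frac{\varepsilon}{nh^mw^2}+C\varkappa V.$$
By (17), this is $O(\varepsilon^2)$ for small $\eta$. △

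**Proof of Lemma 4.** Replace the pair $(X_i,\kappa(X_i)g(Y_i))$ by zero if $X_i\notin U$ or if its second component exceeds $n$ in norm. Otherwise round it to a grid of step $n^{-N}$. The rounded pair takes at most $n^{C_N}$ values.

Let $A$ be the event that a selected pair takes a given value, and let $\mathcal G$ be generated by the earlier selected pairs. By (1), $\mathbf E|\mathbf P(A\mid\mathcal G)-\mathbf P(A)|\le2\bar\alpha(\lceil n^\eta\rceil)$. Summing over values and observations, we see that the selected rounded sample is within $n^{1+C_N}\bar\alpha(\lceil n^\eta\rceil)=O(1/n)$ of an independent one in total variation.

For an independent sample, some second component exceeds $n$ with probability $O(1/n)$. Outside this event, rounding changes each Fourier coefficient used by $O(n^{C-N})$, with $C$ independent of $N$. For large $N$, bound (9) persists. The proofs use nothing else about $\hat J$, except that it lies in $\mathcal K$ and depends only on part 0.

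For fixed $\hat J$, the estimator before clipping is a polynomial of bounded degree in the Fourier coefficients. The number of its variables, their values, and its coefficients are bounded by fixed powers of $n$. It therefore changes by $O(1/n)$ if $N$ is large. Because of clipping, the excluded events add $O(1/n)$ to the mean-square error. △

**Proof of Lemma 5.** By linear independence, the map $\ell\mapsto\int g\ell f^0$ sends the bounded scalar functions onto $\mathbb R^q$. Hence there is a bounded vector function $\ell(y)$ for which $\int g\ell^Tf^0$ is the identity matrix. Put
$$f_u(x,y)=f^0(y)\{1+\ell(y)^T(P^0x+u(x))\},\qquad x\in U.$$
For large $L$ and $n$, the expression in braces lies in $[1/2,2]$, and the mass of $U\times\mathbb R$ is at most $1/2$. Assign the remaining mass to a multiple of a fixed density supported outside $U\times\mathbb R$. Independent observations with density $f_u$ have $a=\bar a+u$ on $U$ and belong to $\mathcal F(s,\gamma,L)$. The same holds for $f_0$.

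Let $\Lambda$ be the likelihood ratio of the mixture of $f_u^{\otimes n}$ to $f_0^{\otimes n}$, and let $u'$ be an independent copy of $u$. Direct substitution gives
$$\iint\frac{(f_u-f_0)(f_{u'}-f_0)}{f_0}=\int u^TF_{u'}\,dx,\qquad\|F_{u'}\|_\infty\le C\delta,$$
where $F_{u'}$ does not depend on $u$. Consequently, $\mathbf E_0\Lambda^2\le\mathbf E\exp(n\int u^TF_{u'})$. In case (1), this is bounded.

In case (2), condition on $u'$ and split the integral over the $O((h/w)^m)$ cubes of the grid $w\mathbb Z^m$ that meet the support. Each summand in the exponent is centered and bounded by $Cn\delta^2w^m$. Cubes whose indices are congruent modulo 2 have no common vertices, so their summands are independent. Hölder's inequality over the $2^m$ classes and Hoeffding's lemma give
$$\mathbf E_0\Lambda^2\le\exp(Cn^2\delta^4h^mw^m)=O(1).$$

Let $A=\{|\hat\theta-\theta_0(0)|\ge\varepsilon/2\}$. Its probability under the mixture is at most $(\mathbf E_0\Lambda^2\,\mathbf P_0(A))^{1/2}$. Thus either $\mathbf P_0(A)\ge c$, or the complement of $A$ has mixture probability at least $1/2$. In both cases the maximal mean-square error is at least $c\varepsilon^2$. △

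**Proof of Lemma 6.** We first work on $\{\chi>w^N/2\}$. There $|\partial^\mu\chi|\le C_\mu\omega^{|\mu|}\chi$. Hence $A=\tau\chi$ is $\mathcal O(\tau)$, and $\nabla\log\chi=\mathcal O(\omega)$. Write $B=Ja$.

The unknown is a pair $z=(F(x),G(x,t))$ of scalar functions with $\langle G\rangle=0$. Define $W$ by
$$\partial_tW=Fv(B)\cos t+\lambda^{-1/2}Ge(B),\qquad\langle W\rangle=0.$$
For $\Gamma=AW$, the function $Ju$ is the value of $A\Xi$ at $t=\lambda\omega\,\xi\cdot x+t_0$, where
$$\Xi=(0,\partial_tW\otimes\xi)+\lambda^{-1}E,\qquad E=\omega^{-1}(W,\ \nabla_xW+W\otimes\nabla\log\chi).$$
Note that $\langle E\rangle=0$. By Taylor's formula and (12),
$$\begin{gathered}H(B+A\Xi)-H(B)=A\{\lambda^{-1/2}G+\lambda^{-1}H'(B)E\}+A^2S,\\ S=\int_0^1(1-r)H''(B+rA\Xi)[\Xi,\Xi]\,dr.\end{gathered}\tag{20}$$

The quantity $S$ is a smooth function of $B$, $F\cos t$, and the three small arguments $A$, $\lambda^{-1/2}G$, and $\lambda^{-1}E$. When these three vanish, it equals $2F^2\cos^2t$. Hence
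$$S=2F^2\cos^2t+\lambda^{-1/2}M.$$
By the product and chain rules, the maps $E$, $S$, and $M$ send $z=\mathcal O(1)$ to $\mathcal O(1)$. If two such arguments differ by $\mathcal O(r)$, so do their images.

Starting from $z_0=(1,0)$, put
$$F_{k+1}=\big(1-\lambda^{-1/2}\langle M(z_k)\rangle\big)^{1/2},$$
$$G_{k+1}=-\lambda^{-1/2}\big\{H'(B)E(z_k)+\lambda A\,\big(S(z_k)-\langle S(z_k)\rangle\big)\big\}.$$
Then $\langle G_{k+1}\rangle=0$. Since $\lambda A=\mathcal O(1)$, induction shows that, for each fixed $k$ and small $w$,
$$z_k=z_0+\mathcal O(\lambda^{-1/2}),\qquad z_{k+1}-z_k=\mathcal O(\lambda^{-(k+1)/2}).$$
At $z=z_k$, the increment of $H$ in (20) equals exactly
$$A^2+A\lambda^{-1/2}(G_k-G_{k+1})+A^2(F_k^2-F_{k+1}^2).$$
For a fixed $k\ge2N/\eta$, this is $A^2+\mathcal O(w^N)$.

Finally, set $\Gamma=(1-\zeta(\chi/w^N))AW$ with $W=W(z_k)$, and extend it by zero. Nothing changes where $\chi>2w^N$. Where $\chi\le2w^N$, both $\Gamma$ and $A^2$ are $\mathcal O(w^N)$. So the residual is $\mathcal O(w^N)$ everywhere, and substituting $t=\lambda\omega\,\xi\cdot x+t_0$ gives (13). All operations used are local in $x$. △

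**Proof of Theorem 2.** For the first bound, take an interior point $J^0$ and vectors $v_0,\xi$ with $v_0^TH_P(J^0)\xi\ne0$. Put $u=h^{\gamma+1}v_0\varphi(x/h)$, where $\varphi$ is smooth and supported in $[-1,1]^m$, $\varphi(0)=0$, and $\nabla\varphi(0)=\xi$. The derivatives $\partial^\mu$ of $Ju$ and of $\theta_u-\theta_0$ are $O(h^{\gamma-|\mu|})$. Hence the required Hölder norms are bounded. Also $|\theta_u(0)-\theta_0(0)|\ge ch^\gamma$. Apply case (1) of Lemma 5 with $nh^{2\gamma+m+2}=1$.

For the second bound, we may assume that $\rho_2<\rho_1$, so that $\gamma>2\sigma$. Take $J^0$ as in (12), fix a small $\eta>0$, and put
$$\lambda=w^{-\eta},\qquad\Omega=\lambda^{2^m+1}/w,\qquad\tau=\Omega^{-\sigma}/\lambda,\qquad h=\tau^{2/\gamma}.$$
Then $\tau=w^{\sigma+O(\eta)}$ and $h\ge w$. Let $\psi(x)=\prod_i\exp(-x_i^2/(1-x_i^2))$ on $(-1,1)^m$, and $\psi=0$ elsewhere. The functions
$$\chi_j(x)=\psi(x/h)\,\frac{\psi(x/w-j)}{\big(\sum_k\psi^2(x/w-k)\big)^{1/2}},\qquad j\in\mathbb Z^m,\tag{21}$$
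satisfy condition (1) of Lemma 6 uniformly in $j$, and $\sum_j\chi_j^2=\psi^2(x/h)$.

Number the residue classes of $j$ modulo 2 by $l=1,\dots,2^m$. Within a class, the sets $\{\chi_j>0\}$ are disjoint. Let the phases $t_j$ be independent and uniform on $[0,2\pi]$. Start from $\bar a$. At step $l$, for each $j$ in class $l$, add to the current function the wave of Lemma 6 with $\chi=\chi_j$, $\omega=\lambda^l/w$, and $t_0=t_j$.

After this step, the derivatives $\partial^\mu Ja$ are $O((\lambda^{l+1}/w)^{|\mu|})$, and $Ja=J^0+O(h+\tau)$ on $[-h,h]^m$. So condition (2) of Lemma 6 holds at the next step, uniformly in the phases.

Let $u$ be the sum of all the waves. Each wave has mean zero given the phases of earlier steps, so $\mathbf Eu=0$. By locality, $u(x)$ depends only on the $t_j$ with $|x/w-j|_\infty<1$. Furthermore, $|u|\le C\tau w$, and $|\partial^\mu u|\le C_\mu\tau\Omega^{|\mu|-1}$ for $|\mu|\ge1$. Hence $\|u\|_{C^s}\le C\tau\Omega^\sigma\to0$. Summing (13) with $N$ large, we obtain
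$$\theta_u=\theta_0+h^\gamma\psi^2(x/h)+r,\qquad\|r\|_{C^\gamma}\le Cw^N\Omega^{\gamma+1}=o(\tau^2).$$
Thus, for large $n$, every realization satisfies conditions (3) and (4) of Definition 2, with $L$ independent of $\eta$. Moreover, $\theta_u(0)-\theta_0(0)\ge\tau^2/2$.

Choose $w$ from the equation $n^2\tau^4h^mw^{m+4}=1$. Case (2) of Lemma 5 gives $R_n\ge c\tau^2=cn^{-\rho_2-O(\eta)}$. Since $\eta$ is arbitrary, the theorem follows. △

**Proof of Theorem 4.** Put $\varepsilon=n^{-\min(\rho_1,\rho_3)}$, $h=\varepsilon^{1/\gamma}$, and $w=\min\{h,(\varepsilon h)^{1/(2s-1)}\}$. Then
$$\frac1{nh^{m+2}}\Big(1+\frac1{nw^{m+2}}\Big)\le2\varepsilon^2.\tag{22}$$
By (7), it suffices to estimate $\int K\theta$. Its linear part is handled by (8). Up to renumbering the coordinates, a minor contributes terms $\int K[F,G]$ with $F=\Delta_ja_i$, $G=\Delta_{j'}a_k$, and $j'\le j\le j'+C$. The identity
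$$\int K[F,G]=-\int F[K,G]$$
holds both for these functions and for their estimators from two parts of the sample.

By this identity and (7), the terms with $w_{j'}<w$ sum to $O(w^{2s-1}/h)=O(\varepsilon)$. For each of the $O(\log n)$ other terms with $j\ge1$, decomposition (15) applied to the right-hand side bounds the variance by $C\nu_{j'}/(nh^{m+2})$. For $j=j'=0$, the same bound is (16). The upper bound now follows from (22) and Lemma 4.

For the lower bound, by Theorem 2 we may assume that $\rho_3<\rho_1$. Then $w=(\varepsilon h)^{1/(2s-1)}<h$ and $n^2w^{4s+m}h^m=1$. In (21), replace the factor $\psi(x/h)$ by $\psi(x/h-x^*)$, where $x^*=(1/2,0,\dots,0)$. With independent uniform phases, define
$$u_3+iu_4=w^s\sum_j\chi_j\,e^{i(x_2/w+t_j)},\qquad a_k=\bar a_k+u_k,\quad k=3,4.$$
We have $[a_3,a_4]-[\bar a_3,\bar a_4]=\partial_1F_1+\partial_2F_2$, where
$$(F_1,F_2)=u_3(\partial_2a_4,-\partial_1a_4)-u_4(\partial_2\bar a_3,-\partial_1\bar a_3).$$
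Put $u_k=\mathbf EF_k-F_k$ for $k=1,2$, and $u_k=0$ for $k>4$. Then $u$ is centered, has the locality required in Lemma 5, and satisfies $|\partial^\mu u|\le C_\mu w^{s-|\mu|}$. Products of waves with different phases have mean zero, so
$$\theta_u-\theta_0=\mathbf E[u_3,u_4]=\tfrac12w^{2s-1}\,\partial_1\sum_j\chi_j^2=\tfrac12\varepsilon\,(\partial_1\psi^2)(x/h-x^*).$$
This function is bounded in $C^\gamma$ and equals $c\varepsilon$ at the origin. Case (2) of Lemma 5 gives $R_n\ge c\varepsilon$. △
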